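# Zeros of Homogeneous Networks of Minimal SISO Agents: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the zeros of networks of reachable and observable single-input single-output (SISO) agents that share a nonzero strictly proper transfer function $g$ and are coupled through constant matrices. Zamani, Helmke and Anderson showed that these zeros, finite and infinite, are the preimages under $1/g$ of the zeros of the interconnection dynamics. Their proof depends on the theory of strict system equivalence for networks. We prove the theorem in its full generality by applying Cramer's rule to one agent and making one substitution. A separate short argument recovers the known rank formula for heterogeneous networks of minimal agents.

## 1 Introduction

Networks of dynamical agents occur in vehicle formations, sensor systems and power grids, and their exposure to attack has become a subject of control theory. Zeros matter here because they describe motions of a network that leave no trace in the measured output. The zero-dynamics attacks studied in [10] exploit such motions.

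Zamani, Helmke and Anderson [11], following their conference paper [12], determined the zeros of a homogeneous network of minimal SISO agents with arbitrary constant coupling. Their main result [11, Theorems 3 and 4] is reached in several stages. Shift realizations and strict system equivalence [1] connect state-space models with polynomial models. A theorem of Fuhrmann and Helmke [2] carries this equivalence over to the network and yields a rank formula. The formula is then used to compare the normal ranks of two transfer matrices, and again to locate the zeros. This is the only earlier proof of the general statement that we know.

Several other works are close to this result. Hara, Hayakawa and Sugata [3] treat $1/g$ as a generalized frequency variable in the network transfer function. For Laplacian coupling, Herman, Martinec and Sebek [5] factor the scalar transfer function between two nodes. Transfer functions alone do not settle the question, since the network need not be minimal (see Example 1). Noferini [8] describes the eigenstructure of a polynomial matrix after a rational change of variable. To apply that result, one must still connect the transformed matrix with the state equations of the network.

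We make this connection by solving the state equations at one complex frequency at a time. For each agent the solutions form a line, so the agent contributes a single scalar unknown. The remaining equations are those of the interconnection dynamics. The proof uses no shift realization, unimodular equivalence or canonical form, and the normal ranks need no separate lemma.

The ingredients are classical. Lemma 1 below is textbook material [6], proved here by the eigenvector argument of Hautus [4]. Zhou [13] eliminates subsystem equations through their null spaces to study controllability and observability of networks. Our final case distinction, according to whether the numerator of $g$ vanishes, is the one made in [11]. The contribution of this paper is the short route to the theorem.

Section 2 fixes the model and the notion of a zero. Section 3 contains the proof. Section 4, which that proof does not use, treats heterogeneous networks, and Section 5 concludes.

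## 2 Problem Statement and Preliminaries

Consider $N$ reachable and observable SISO agents

$$
x_i(t+1)=A_ix_i(t)+b_iv_i(t),\qquad w_i(t)=c_ix_i(t),\qquad i=1,\dots,N.
$$

They are coupled to one another, to an input $u(t)\in\mathbb R^m$ and to an output $y(t)\in\mathbb R^{\ell}$ by

$$
v=Lw+Ru,\qquad y=Sw+Du,
$$

where $L,R,S,D$ are arbitrary constant matrices of compatible sizes. With $A=\operatorname{diag}(A_i)$, $B=\operatorname{diag}(b_i)$ and $C=\operatorname{diag}(c_i)$, the network is the system

$$
(\mathbf A,\mathbf B,\mathbf C,D)=(A+BLC,\;BR,\;SC,\;D). \tag{1}
$$

As in [11], the system $(L,R,S,D)$ is called the **interconnection dynamics**. Neither of these two systems is assumed to be minimal or square.

The network is **homogeneous** if all agents have the same transfer function $g(z)=c_i(zI-A_i)^{-1}b_i$. Their realizations may differ. We take $g\neq0$, as is implicit in [11], and write

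$$
g=p/q,\qquad h=q/p,
$$

with $p,q$ coprime polynomials and $q$ monic. Since $\deg p<\deg q$, the function $h$ is a nonconstant rational map of $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ to itself. It equals $\infty$ exactly at the roots of $p$ and at $\infty$.

We use the notion of a zero from [11, Definition 1].

**Definition 1.** Let $(F,J,H,D)$ be a system with $k$ states, and put

$$
\Pi(z)=\begin{pmatrix}zI-F&-J\\ H&D\end{pmatrix},\qquad \operatorname{grk}\Pi=\max_{z\in\mathbb C}\operatorname{rank}\Pi(z).
$$

The system has a **finite zero** at $z_0\in\mathbb C$ if $\operatorname{rank}\Pi(z_0)<\operatorname{grk}\Pi$. It has a **zero at infinity** if $k+\operatorname{rank}D<\operatorname{grk}\Pi$.

Define the *nullity* of the system and its *generic value* by

$$
d(z)=\dim\ker\Pi(z)\quad(z\in\mathbb C),\qquad d(\infty)=\dim\ker D,\qquad d_*=\min_{z\in\mathbb C}d(z).
$$

By the rank–nullity theorem, both parts of Definition 1 say that

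$$
z\in\widehat{\mathbb C}\ \text{ is a zero}\quad\Longleftrightarrow\quad d(z)>d_*. \tag{2}
$$

Moreover, $d(z)=d_*$ for all but finitely many $z$, because a nonzero minor of $\Pi$ of order $\operatorname{grk}\Pi$ has only finitely many roots.

We write $\nu$ for the nullity of the network (1) and $\mu$ for that of $(L,R,S,D)$.

## 3 Zeros of Homogeneous Networks

We begin by solving the state equation of one agent. The lemma holds at every complex number, including the poles and zeros of $g$.

**Lemma 1.** *Let $(A_i,b_i,c_i)$ be reachable and observable, with transfer function $g=p/q$ as above. Put $a_i(z)=\operatorname{adj}(zI-A_i)\,b_i$. For every $z\in\mathbb C$, the solutions $(x_i,v_i)$ of $(zI-A_i)x_i=b_iv_i$ form a line spanned by $(a_i(z),q(z))$, and $c_ia_i(z)=p(z)$.*

**Proof.** Let $n$ be the size of $A_i$ and let $\chi(z)=\det(zI-A_i)$. A row vector that annihilates the $n\times(n+1)$ matrix $(zI-A_i,\ -b_i)$ annihilates every $A_i^kb_i$, so it is zero by reachability. This matrix therefore has rank $n$, and its kernel is a line.

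The vector $(a_i(z),\chi(z))$ lies in the kernel, since $(zI-A_i)a_i(z)=\chi(z)b_i$. It is nonzero because, by Cramer's rule, its entries are up to sign all the $n\times n$ minors of the matrix.

If $\chi(z)=c_ia_i(z)=0$ for some $z$, then $a_i(z)$ would be an eigenvector of $A_i$ annihilated by $c_i$, contrary to observability. Hence $g=c_ia_i/\chi$ is in lowest terms, which gives $\chi=q$ and $c_ia_i=p$. $\square$

We can now prove the main result of [11]. Parts 1 and 2 below are Theorem 4 of that paper, and part 3 is its Theorem 3.

**Theorem 1.** *Let the agents be reachable and observable SISO systems with a common transfer function $g=p/q\ne0$ in lowest terms. Let $h=q/p$, and let $L,R,S,D$ be arbitrary. Then $z_0\in\widehat{\mathbb C}$ is a zero of the network (1) if and only if $h(z_0)$ is a zero of $(L,R,S,D)$. Explicitly:*

1. *A point $z_0\in\mathbb C$ with $p(z_0)\neq0$ is a zero of the network if and only if $h(z_0)$ is a finite zero of $(L,R,S,D)$.*
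2. *A point $z_0\in\mathbb C$ with $p(z_0)=0$ is a zero of the network if and only if $(L,R,S,D)$ has a zero at infinity.*
3. *The network has a zero at infinity if and only if $(L,R,S,D)$ does.*

**Proof.** We show that

$$
\nu(z)=\mu(h(z))\qquad\text{for all }z\in\widehat{\mathbb C}. \tag{3}
$$

At $z=\infty$ both sides equal $\dim\ker D$. For $z\in\mathbb C$, by (1), $\nu(z)$ is the dimension of the space of solutions $(x,v,u)$ of

$$
(zI-A)x=Bv,\qquad v=LCx+Ru,\qquad SCx+Du=0.
$$

By Lemma 1, the solutions of the first equation are parametrized bijectively by $\xi\in\mathbb C^N$ through $x_i=\xi_ia_i(z)$ and $v=q(z)\xi$, and they satisfy $Cx=p(z)\xi$. The other two equations become

$$
q(z)\xi=p(z)L\xi+Ru,\qquad p(z)S\xi+Du=0. \tag{4}
$$

If $p(z)\neq0$, put $w=p(z)\xi$. Then (4) reads $h(z)w=Lw+Ru$, $Sw+Du=0$, and its solution space has dimension $\mu(h(z))$.

If $p(z)=0$, then $q(z)\neq0$ and $h(z)=\infty$. Now (4) reads $\xi=Ru/q(z)$, $Du=0$, and its solution space has dimension $\dim\ker D=\mu(\infty)$. This proves (3).

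Since $h$ takes each value only finitely often, all but finitely many $z$ satisfy both $\nu(z)=\nu_*$ and $\mu(h(z))=\mu_*$. Thus (3) gives $\nu_*=\mu_*$, and the theorem follows from (2) and (3). $\square$

The proof also shows that the rank drops at $z_0$ and at $h(z_0)$ have the same size. The normal rank identity [11, Lemma 1] is another consequence. To see this, let

$$
\Gamma(z)=\mathbf C(zI-\mathbf A)^{-1}\mathbf B+D,\qquad \phi(z)=S(zI-L)^{-1}R+D.
$$

Eliminating the state at a generic $z$ gives $\nu_*=m-\operatorname{grk}\Gamma$ and $\mu_*=m-\operatorname{grk}\phi$, where $\operatorname{grk}$ denotes the rank at a generic point. Hence $\operatorname{grk}\Gamma=\operatorname{grk}\phi$.

For a feedthrough matrix of full rank we recover [11, Theorem 5, part 1].

**Corollary 1.** *In the setting of Theorem 1, suppose that $D$ has full row rank or full column rank. Then the network has no zero at infinity. Its finite zeros are the roots of the polynomials $q-\eta p$, where $\eta$ ranges over the finite zeros of $(L,R,S,D)$.*

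**Proof.** The system matrix of $(L,R,S,D)$ has rank at most $N+\min(m,\ell)=N+\operatorname{rank}D$, so this system has no zero at infinity. For finite $\eta$, coprimeness shows that $h(z)=\eta$ is equivalent to $q(z)=\eta p(z)$. Now apply Theorem 1. $\square$

The next example exhibits all three parts of Theorem 1, including zeros that the transfer function does not reveal.

**Example 1.** Take the interconnection of [11, Example 1],

$$
L=\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad R=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad S=\begin{pmatrix}0&1&0\end{pmatrix},\qquad D=0.
$$

The equations $\eta w=Lw+Ru$, $Sw=0$ reduce to $w_2=0$, $w_3=-w_1$ and $u=(\eta-1)w_1=0$. Thus $\mu(1)=\mu(\infty)=1$, and $\mu$ vanishes elsewhere.

Choose minimal agents with $g(z)=(z+2)/z^2$. The zeros of the network are $2$ and $-1$, where $h=1$, together with $-2$ and $\infty$, where $h=\infty$. On the other hand, $\phi(\eta)=1/(\eta^2-\eta-2)$. The rational function $\Gamma=\phi\circ h$ therefore takes the nonzero value $-1/2$ at both $2$ and $-1$.

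## 4 Zeros of Heterogeneous Networks

For general agents, [11, Theorem 2] quotes from [2] a characterization of the zeros by a rank formula. This formula can also be obtained one frequency at a time.

Allow the agents to be different and to have several inputs and outputs, while remaining reachable and observable. Let $\bar n$ be their total number of states and $\bar m$ their total number of inputs, and put $G(z)=C(zI-A)^{-1}B$. Consider polynomial matrices $T,U,V$ with $G=VT^{-1}U$, where $T$ is $r\times r$ and $\det T\not\equiv0$. This description is **minimal** if

$$
\operatorname{rank}\begin{pmatrix}T(z)&-U(z)\end{pmatrix}=\operatorname{rank}\begin{pmatrix}T(z)\\V(z)\end{pmatrix}=r\qquad\text{for all }z\in\mathbb C. \tag{5}
$$

These are the usual left and right coprimeness conditions [6]. They hold for $(zI-A,B,C)$ by the eigenvector arguments used in Lemma 1. They also hold for $(D_L,N_L,I)$ when $G=D_L^{-1}N_L$ is a left coprime fraction.

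**Proposition 1** ([2]). *For reachable and observable agents, every minimal description $(T,U,V)$ of $G$ and every $z\in\mathbb C$,*

$$
\operatorname{rank}\begin{pmatrix}zI-\mathbf A&-\mathbf B\\ \mathbf C&D\end{pmatrix}
=\bar n-r+\operatorname{rank}\begin{pmatrix}T(z)-U(z)LV(z)&-U(z)R\\ SV(z)&D\end{pmatrix}. \tag{6}
$$

**Proof.** The matrix on the left is the matrix on the right for the description $(zI-A,B,C)$. It therefore suffices to show that the kernel of the latter has the same dimension for all minimal descriptions.

By (5), the solutions $(\xi,v)$ of $T(z)\xi=U(z)v$ form a space of dimension $\bar m$, on which the map $(\xi,v)\mapsto(V(z)\xi,v)$ is injective. Call its image $\mathcal G(z)$. Setting $w=V(z)\xi$ identifies the kernel in question with

$$
\{(w,u):\ (w,\,Lw+Ru)\in\mathcal G(z),\ \ Sw+Du=0\}.
$$

It remains to show that $\mathcal G(z)$ depends only on $G$ and $z$.

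Where $\det T(z)\neq0$, the space $\mathcal G(z)$ is the graph of $G(z)$. Near an arbitrary $z_0$, solve $T\xi=Uv$ for the $r$ unknowns belonging to a minor of $(T,\,-U)$ that is nonzero at $z_0$. This gives a basis matrix $X(z)$ of $\mathcal G(z)$ that is continuous near $z_0$. Construct $X'(z)$ in the same way from a second minimal description. The matrix $(X(z),\,X'(z))$ has rank $\bar m$ in a punctured neighbourhood of $z_0$, and hence rank at most $\bar m$ at $z_0$. The two spaces therefore agree at $z_0$ as well. $\square$

The family $\mathcal G(z)$ is the Hermann–Martin curve of $G$ [7, 9]. Formula (6) contains parts 1 and 2 of [11, Theorem 2]. Parts 3 and 4 then follow from Definition 1, because the matrix on the left of (6) has normal rank $\bar n+\operatorname{grk}\Gamma$. We have not reproved the strict system equivalence of [2], which is stronger than (6) and is not needed to locate the zeros.

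## 5 Conclusions

For homogeneous networks of minimal SISO agents with constant coupling, the theorem of Zamani, Helmke and Anderson follows from the single identity $\nu=\mu\circ h$ on the extended complex plane. Reachability leaves each agent one degree of freedom at every frequency. Observability identifies its input and output as the multiples $q(z)\xi_i$ and $p(z)\xi_i$ of that degree of freedom. Substituting these into the coupling law gives the identity, with no assumption on the coupling matrices.
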